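# A NECESSARY AND SUFFICIENT CONDITION FOR STRONG CONVERGENCE OF ANCHORED PROXIMAL POINT ALGORITHMS IN A SMOOTH AND UNIFORMLY CONVEX BANACH SPACE

Claude

*Autonomous unpublished manuscript*

Kohsaka and Takahashi made the proximal point algorithm strongly convergent in a smooth and uniformly convex Banach space by adding an anchoring step in the dual space. We let this step be driven by any bounded demicontinuous mapping $B$. We prove that the bounded iterative sequences converge strongly to a common limit, for every maximal monotone operator with a zero and every anchor, if and only if $B$ is strictly monotone and of class $(S_+)$. We then show that the passage to the dual space is forced. With the ordinary convex combination, the limit always exists and is determined by the anchor and the zero set only in a Hilbert space. If the space is also uniformly smooth and has dimension at least two, the combination of Kohsaka and Takahashi is the only one that works among those defined by $C^1$ diffeomorphisms of the dual space onto a Banach space.

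## 1. Introduction

Let $E$ be a smooth and uniformly convex real Banach space with duality mapping $J$, and let $T\subset E\times E^*$ be a maximal monotone operator. We are concerned with approximating a solution of $0\in Tv$ by means of the resolvents $J_r=(J+rT)^{-1}J$. When $T=\partial f$, this is the problem of minimizing the convex function $f$.

In a Hilbert space, the proximal point algorithm $x_{n+1}=J_{r_n}x_n$ converges weakly if $T$ has a zero and $\inf r_n>0$ (Rockafellar [17]). It need not converge strongly (Güler [9]). Strong convergence can be restored by the anchoring device of Halpern [10], with parameters satisfying

$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad 0<r_n\to\infty. \tag{1.1}$$

**Theorem 1.1** (Kamimura and Takahashi [13]). *Suppose that $E$ is a Hilbert space, $T^{-1}0\ne\emptyset$, and (1.1) holds. Then the sequence given by $x_1=x$ and*

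$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n \tag{1.2}$$

*converges strongly to the point of $T^{-1}0$ nearest to $x$.*

To leave the Hilbert setting, Kohsaka and Takahashi formed the convex combination in $E^*$, following Censor and Reich [7].

**Theorem 1.2** (Kohsaka and Takahashi [15]). *Suppose that $E$ is smooth and uniformly convex, $T^{-1}0\ne\emptyset$, and (1.1) holds. Then the sequence given by $x_1=x$ and*

$$x_{n+1}=J^{-1}\big(\alpha_nJx+(1-\alpha_n)JJ_{r_n}x_n\big) \tag{1.3}$$

*converges strongly to the generalized projection of $x$ onto $T^{-1}0$.*

This theorem needs no weak sequential continuity of $J$. Aoyama, Kimura, and Kohsaka [2] weakened $r_n\to\infty$ to $\inf r_n>0$ when $E$ is also uniformly smooth. Other anchoring steps have been studied, mainly for nonexpansive mappings. They use contractions (Moudafi [16]), Meir–Keeler contractions (Suzuki [19]), strongly monotone Lipschitz mappings (Yamada [21]), or, in finite dimensions, paramonotone mappings (Yamada and Ogura [22]).

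These results give sufficient conditions. They leave open which anchoring steps produce strong convergence, and whether (1.2) had to be replaced by (1.3).

In this paper, we fix a mapping $B:E\to E^*$ and an anchor $x^*\in E^*$, and consider

$$x_1\in E,\qquad y_n=J_{r_n}x_n,\qquad x_{n+1}=J^{-1}\big(Jy_n+\alpha_n(x^*-By_n)\big). \tag{1.4}$$

The choice $B=J$, $x^*=Jx$ gives (1.3). In a Hilbert space, (1.4) also contains the viscosity and hybrid steepest descent steps. For bounded demicontinuous $B$, our main theorem (Theorem 4.4) states:

> For every $T$ with a zero and every $x^*$, all bounded sequences (1.4) with parameters (1.1) converge strongly to a common limit if and only if $B$ is strictly monotone and of class $(S_+)$.

No modulus of monotonicity is available in the sufficiency proof, so we use occupation measures in place of the usual recursive inequality. For necessity, we construct a convex function whose resolvents steer the iterates through points of a prescribed weakly convergent sequence. The idea of turning through many small angles at little cost is taken from Hundal [12]; see also Bauschke, Burke, Deutsch, Hundal, and Vanderwerff [3].

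We then turn to the second question. In a uniformly convex and uniformly smooth space of dimension at least two, (1.3) is the only convex combination that works among those defined by $C^1$ diffeomorphisms of $E^*$ onto a Banach space (Theorem 5.2). Theorem 1.1 fails in every smooth and uniformly convex space that is not a Hilbert space, whatever mapping is substituted for the nearest point mapping (Theorem 5.3). If $E$ is also uniformly smooth and $J$ is not weakly sequentially continuous, then (1.2) can fail to converge strongly even for a Lipschitz convex function with exactly one minimizer (Theorem 5.4).

In these general counterexamples, the parameters are chosen within (1.1). In $\ell^q$, $q\neq2$, we show that (1.2) fails for every choice satisfying (1.1).

## 2. Preliminaries

Throughout, $E$ is smooth and uniformly convex. We write $\rightharpoonup$ for weak convergence and put $\mathbb R_+=[0,\infty)$. A mapping $B:E\to E^*$ is called

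1. *bounded* if it maps bounded sets to bounded sets;
2. *demicontinuous* if $u_k\to u$ implies $Bu_k\rightharpoonup Bu$;
3. *strictly monotone* if $\langle u-v,Bu-Bv\rangle>0$ whenever $u\ne v$;
4. *of class $(S_+)$* if $u_k\rightharpoonup u$ and $\limsup_k\langle u_k-u,Bu_k\rangle\le0$ imply $u_k\to u$.

The last notion is due to Browder; see [6]. None of these properties chang if a constant is added to $B$.

We use the following standard facts [20]. The mapping $J$ is a homogeneous, demicontinuous, strictly monotone bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. In particular, $\|\cdot\|^2$ is $C^1$ on finite-dimensional subspaces. The inverse $J^{-1}$ is uniformly continuous on bounded sets, and so is $J$ when $E$ is uniformly smooth. The set $T^{-1}0$ is closed and convex. It contains $u$ whenever $u_k^*\in Tu_k$, $u_k\rightharpoonup u$, and $u_k^*\to0$.

Put $\phi(y,z)=\|y\|^2-2\langle y,Jz\rangle+\|z\|^2$. Then $\phi(y,z)\ge(\|y\|-\|z\|)^2$, and

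$$\phi(p,z)=\phi(p,y)+\phi(y,z)+2\langle y-p,Jz-Jy\rangle. \tag{2.1}$$

Consequently, for $0\le s<t$,

$$\phi(p,p+tw)\ge\phi(p,p+sw)+\phi(p+sw,p+tw). \tag{2.2}$$

**Lemma 2.1** ([14]). *If $\{u_k\}$ or $\{v_k\}$ is bounded and $\phi(u_k,v_k)\to0$, then $\|u_k-v_k\|\to0$.*

Since $2\langle u-p,Ju-Jp\rangle\ge\phi(p,u)$, this lemma shows that $J$ is of class $(S_+)$.

**Lemma 2.2** ([1, 14]). *Let $C\subset E$ be nonempty, closed, and convex. The function $\phi(\cdot,z)$ has a unique minimizer $\Pi_Cz$ on $C$, called the generalized projection of $z$. It is the only $y\in C$ with $\langle c-y,Jz-Jy\rangle\le0$ for all $c\in C$.*

Thus every resolvent of the subdifferential of the indicator function of $C$ equals $\Pi_C$.

**Lemma 2.3** ([15, Lemma 3.1]). *If $v\in T^{-1}0$, then $\phi(v,J_rx)+\phi(J_rx,x)\le\phi(v,x)$ for all $x\in E$ and $r>0$.*

**Theorem 2.4** ([5, 11]). *Let $F:E\to E^*$ be monotone and demicontinuous, and let $D\subset E$ be nonempty, bounded, closed, and convex. Then some $p\in D$ satisfies $\langle v-p,Fp\rangle\ge0$ for all $v\in D$.*

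Such a point is said to solve the variational inequality for $F$ on $D$. When $F$ is strictly monotone, a variational inequality has at most one solution.

## 3. Strong convergence theorem

In this section, we put $F=B-x^*$ and $d_n=\phi(y_n,x_n)$. By (2.1) and Lemma 2.3, every sequence (1.4) satisfies

$$\phi(v,x_{n+1})\le\phi(v,x_n)-d_n-2\alpha_n\langle x_{n+1}-v,Fy_n\rangle\qquad(v\in T^{-1}0). \tag{3.1}$$

We first give a condition that guarantees boundedness.

**Lemma 3.1.** *Suppose that $T^{-1}0\neq\emptyset$ and $\alpha_n\to0$. If $\|By\|\le c(1+\|y\|)$ for some $c$ and all $y$, and $\liminf_{\|y\|\to\infty}\langle y,By\rangle/\|y\|^2>0$, then every sequence (1.4) is bounded.*

*Proof.* Fix $v\in T^{-1}0$. Since $J^{-1}$ is homogeneous and uniformly continuous on bounded sets, $\|x_{n+1}-y_n\|=o(1+\|y_n\|)$. Hence there is $\rho$ such that $\langle x_{n+1}-v,Fy_n\rangle\ge0$ whenever $n$ is large and $\|y_n\|\ge\rho$. For those $n$, (3.1) gives $\phi(v,x_{n+1})\le\phi(v,x_n)$. When $\|y_n\|<\rho$, the point $x_{n+1}$ lies in a fixed bounded set. The conclusion follows by induction. □

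**Theorem 3.2.** *Let $E$ be smooth and uniformly convex, and let $B:E\to E^*$ be bounded, demicontinuous, strictly monotone, and of class $(S_+)$. Let $T$ be maximal monotone with $C=T^{-1}0\ne\emptyset$, and let $x^*\in E^*$. Assume (1.1); if $E$ is uniformly smooth, $r_n\to\infty$ may be replaced by $\inf r_n>0$. Then every bounded sequence (1.4) converges strongly to the unique $p\in C$ such that*

$$\langle v-p,Bp-x^*\rangle\ge0\qquad(v\in C). \tag{3.2}$$

*Proof.* By Lemma 2.3, $\{y_n\}$ is bounded. Hence $\|Jx_{n+1}-Jy_n\|\to0$, and so $\|x_{n+1}-y_n\|\to0$. By (3.1), there are $\varepsilon_n\to0$ such that

$$\phi(v,x_{n+1})\le\phi(v,x_n)-d_n-2\alpha_n\langle y_n-v,Fy_n\rangle+\alpha_n\varepsilon_n\qquad(v\in C). \tag{3.3}$$

Take a closed ball that contains $\{y_n\}$ and meets $C$, and let $D$ be its intersection with $C$. Let $p$ solve the variational inequality for $F$ on $D$. It suffices to prove $x_n\to p$. Indeed, the ball can be taken arbitrarily large, so the limit then satisfies (3.2).

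Call $n$ *regular* if $d_n\le\sqrt{\alpha_n}$. Along regular indices tending to infinity, $\|x_n-y_n\|\to0$. Under either hypothesis on $r_n$, the elements $(Jx_n-Jy_n)/r_n\in Ty_n$ then tend to $0$. So the weak cluster points of $y_n$ along these indices belong to $D$, and along them

$$\liminf\langle y_n-p,Fy_n\rangle\ge\liminf\langle y_n-p,Fp\rangle\ge0.$$

For large irregular $n$, the term $d_n$ in (3.3) dominates the two terms after it. Thus there are nonnegative $\varepsilon_n'\to0$ such that, for all $n$,

$$\phi(p,x_{n+1})\le\phi(p,x_n)+\alpha_n\varepsilon_n'. \tag{3.4}$$

We next prove the following claim: for each $\delta>0$ there is $M$ such that every finite interval of integers $I$ with $\min I\ge M$ and $\sum_{i\in I}\alpha_i\ge M$ contains an index $i$ with $\phi(p,x_{i+1})<\delta$.

Suppose not. Then there are intervals $I_k$ with $\min I_k\ge k$ and $A_k=\sum_{i\in I_k}\alpha_i\ge k$, on which $\phi(p,x_{i+1})\ge\delta$. Put

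$$\omega_i=\big(y_i,\,Fy_i,\,\langle y_i,Fy_i\rangle\big)\in E\times E^*\times\mathbb R .$$

The closed convex hull of $\{\omega_i\}$ is compact and metrizable in the weak topology. Let $\mu_k$ be the probability measure on it that gives the weight $\alpha_i/A_k$ to $\omega_i$ for each $i\in I_k$. Passing to a subsequence, we may assume that $\mu_k$ converges weakly to a probability measure $\mu$. Let $S$ be the support of $\mu$, and let $\bar\omega=(\bar u,\bar u^*,\bar c)$ be its barycenter.

Summing (3.3) over $I_k$ gives $\sum_{i\in I_k}d_i=O(A_k)$. An irregular index satisfies $\alpha_i\le\sqrt{\alpha_i}\,d_i$, so the total weight of the irregular indices tends to $0$. Therefore each $(u,u^*,c)\in S$ is a weak limit of points $\omega_i$ with $i\to\infty$ through regular indices in $\bigcup_kI_k$. In particular, $u\in D$, and hence $\bar u\in D$. Summing (3.3) once more and dividing by $A_k$, we obtain

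$$\bar c-\langle v,\bar u^*\rangle\le0\qquad(v\in C). \tag{3.5}$$

For $\omega=(u,u^*,c)$ and $\omega'=(v,v^*,c')$, define

$$\Lambda(\omega,\omega')=c+c'-\langle v,u^*\rangle-\langle u,v^*\rangle .$$

This function is affine and weakly continuous in each variable separately. Monotonicity gives $\Lambda(\omega_i,\omega_j)\ge0$. Taking limits in one variable at a time, we get $\Lambda\ge0$ on $S\times S$. On the other hand, (3.5) with $v=\bar u$ gives

$$\int\Big(\int\Lambda(\omega,\omega')\,d\mu(\omega')\Big)d\mu(\omega)=\Lambda(\bar\omega,\bar\omega)\le0.$$

The inner integral is $\Lambda(\omega,\bar\omega)$, which is continuous and nonnegative on $S$. So it vanishes on $S$. For each $\omega\in S$, the same reasoning applied to $\Lambda(\omega,\cdot)$ shows that $\Lambda=0$ on $S\times S$.

Let $\omega=(u,u^*,c)\in S$, and take indices along which $\omega_i\rightharpoonup\omega$, as above. Then

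$$\langle y_i-u,Fy_i\rangle\to c-\langle u,u^*\rangle=\tfrac12\Lambda(\omega,\omega)=0.$$

Since $F$ is of class $(S_+)$, we have $y_i\to u$. Hence $u^*=Fu$ and $c=\langle u,Fu\rangle$. It follows that $\Lambda(\omega,\omega')=\langle u-v,Fu-Fv\rangle$ on $S\times S$, and strict monotonicity shows that $S$ is a single point. By (3.5), $u$ solves the variational inequality for $F$ on $D$, so $u=p$. Thus $x_{i+1}\to p$ along these indices, which contradicts $\phi(p,x_{i+1})\ge\delta$. The claim is proved.

Finally, let $\delta>0$ and take $M$ as in the claim. For large $n$, let $m$ be the largest index with $\sum_{i=m}^n\alpha_i\ge M$. This sum is at most $M+1$, and $m\to\infty$ as $n\to\infty$. The claim and (3.4) give

$$\phi(p,x_{n+1})\le\delta+(M+1)\sup_{i\ge m}\varepsilon_i'$$

for large $n$. Hence $\phi(p,x_n)\to0$, and Lemma 2.1 gives $x_n\to p$. □

With $B=J$ and $x^*=Jx$, Lemma 3.1 and Theorem 3.2 give Theorem 1.2 for an arbitrary initial point.

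## 4. Converse theorem

Given a point $p\in E$, we write

$$\Gamma(z,y)=\phi(p,z)-\phi(y,z)=\phi(p,y)+2\langle y-p,Jz-Jy\rangle. \tag{4.1}$$

The function $\Gamma(z,\cdot)$ is continuous and concave, with Gâteaux derivative $2(Jz-Jy)$ at $y$.

The first lemma joins two points by a finite chain, each step of which is a generalized projection onto a half-space containing all later points.

**Lemma 4.1.** *Let $v,w\in E$ be linearly independent, let $u=p+w$, and let $\eta>0$. Suppose that $z\in E$ satisfies*

$$\Gamma(z,p+v)>\phi(p,u),\qquad\langle w,Jz-Ju\rangle<0. \tag{4.2}$$

*Then there are $y_1,\dots,y_N\in p+\mathbb R_+v+\mathbb R_+w$ with $y_N=u$ such that, with $y_0=z$ and $\xi_j=Jy_{j-1}-Jy_j$,*

$$\langle y_j-p,\xi_j\rangle>0,\qquad\langle y_i-p,\xi_j\rangle<0\ \ (i>j),\qquad\langle w+\eta(w-v),\xi_j\rangle<0 \tag{4.3}$$

*for $j=1,\dots,N$. Moreover, $\phi(p,y_j)\le\phi(p,z)$.*

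*Proof.* Put $e(\theta)=(1-\theta)v+\theta w$, and let $\Pi_\theta$ be the generalized projection onto the ray $p+\mathbb R_+e(\theta)$. By Lemma 2.2, $\langle\Pi_\theta y-p,Jy-J\Pi_\theta y\rangle=0$. Hence

$$\phi(p,\Pi_\theta y)=\phi(p,y)-\phi(\Pi_\theta y,y)=\max_{t\ge0}\Gamma(y,p+te(\theta)). \tag{4.4}$$

By uniqueness of the minimizer, $\Pi_\theta y$ is continuous in $(\theta,y)$ when $y$ ranges over a finite-dimensional subspace.

Put $L(\theta)=\phi(p,\Pi_\theta z)$. The first condition in (4.2) gives $L(0)>\phi(p,u)$. The second gives $\Pi_1z=p+tw$ with $t<1$, so $L(1)<\phi(p,u)$ by (2.2). By continuity, there are $0<a<b<1$ such that

$$L(a)>\phi(p,u)>L(b),\qquad 0<L(s)<L(0)\quad(a\le s\le b).$$

For $s\in[a,b]$, take equally spaced points $s=\theta_1<\dots<\theta_N=1$, and put $\theta_{N+1}=1+\eta$. For $0\le\varepsilon<1$, define

$$y_0=z,\qquad y_j=p+(1-\varepsilon)(\Pi_{\theta_j}y_{j-1}-p)\quad(j=1,\dots,N).$$

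We first take $\varepsilon=0$ and write $y_j=p+t_je(\theta_j)$. By (4.4), the numbers $t_j$ are bounded independently of $s$, $j$, and $N$. Since $\|\cdot\|^2$ is $C^1$ on the plane containing these points,

$$0\le\phi(p,y_j)-\phi(p,y_{j+1})\le\phi\big(p+t_je(\theta_{j+1}),y_j\big)=o(1/N),$$

uniformly in $s$ and $j\geq1$. We can therefore fix $N$ such that $y_j\ne p$ for all $s$ and $j$, and

$$\phi(p,y_N)>\phi(p,u)\ \text{ if } s=a,\qquad\phi(p,y_N)<\phi(p,u)\ \text{ if } s=b. \tag{4.5}$$

The affine function $\theta\mapsto\langle e(\theta),\xi_j\rangle$ vanishes at $\theta_j$. For $j\ge2$, it is positive at $\theta_{j-1}$, because

$$\langle y_{j-1}-p,\xi_j\rangle=\langle y_{j-1}-y_j,Jy_{j-1}-Jy_j\rangle>0.$$

For $j=1$, it is positive at $0$, because concavity of $\Gamma(z,\cdot)$ gives

$$0<L(0)-L(s)\le2\langle\Pi_0z-y_1,\xi_1\rangle=2\langle\Pi_0z-p,\xi_1\rangle .$$

In both cases, we obtain

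$$\langle e(\theta_i),\xi_j\rangle<0\qquad(j<i\le N+1). \tag{4.6}$$

By continuity and the compactness of $[a,b]$, the relations $y_j\neq p$, (4.5), and (4.6) persist for some $\varepsilon>0$. For this $\varepsilon$, strict monotonicity of $J$ gives

$$\langle e(\theta_j),Jy_{j-1}\rangle=\langle e(\theta_j),J\Pi_{\theta_j}y_{j-1}\rangle>\langle e(\theta_j),Jy_j\rangle .$$

Together with (4.6), this proves (4.3) for every $s$. By (4.5), some $s$ satisfies $\phi(p,y_N)=\phi(p,u)$, and then $y_N=u$ by (2.2). The last assertion follows from (2.1) and (4.3). □

The next lemma realizes such chains by the resolvents of a single convex function.

**Lemma 4.2.** *Let $\{y_j\}\subset E$, $\{\xi_j\}\subset E^*$, and $\{\gamma_j\}\subset(0,\infty)$ be finite or infinite sequences such that*

$$\langle y_i-y_j,\xi_j\rangle\le-\gamma_j\qquad(i>j). \tag{4.7}$$

*Then the following hold.*

1. *There are $r_j\ge\max\{j,j\gamma_j,\|\xi_j\|\}$ such that the affine functions $h_j=(\gamma_j+\langle\cdot-y_j,\xi_j\rangle)/r_j$ satisfy $h_j(y_i)\le h_i(y_i)$ for all $i,j$.*
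2. *If $f$ is continuous and convex, with $f\ge h_j$ and $f(y_j)\le h_j(y_j)$ for all $j$, then the resolvent $J_{r_j}$ of $\partial f$ maps $J^{-1}(Jy_j+\xi_j)$ to $y_j$.*
3. *If the sequences are infinite and $y_j\rightharpoonup p$, then there is a Lipschitz function $f$ as in (2) whose only minimizer is $p$.*

*Proof.* Put $m_i=h_i(y_i)=\gamma_i/r_i>0$. For $i>j$, (4.7) gives $h_j(y_i)\le0$. For $i<j$, we have $h_j(y_i)\le m_i$ if $r_j$ is chosen large enough after $r_1,\dots,r_{j-1}$. This proves (1). Assertion (2) holds because $\xi_j/r_j\in\partial f(y_j)$.

For (3), define

$$f(z)=\inf\Big\{\sum\theta_im_i+\Big\|z-\sum\theta_iy_i\Big\|\Big\},$$

where the infimum is over finitely supported $\theta_i\ge0$ with sum $1$. Then $f$ is nonnegative, convex, and $1$-Lipschitz, and $f(y_j)\le m_j$. Since $h_j$ is affine and $1$-Lipschitz, (1) gives $f\ge h_j$.

As $m_i\to0$, Mazur's theorem gives $f(p)=0$. Conversely, if $f(z)=0$, then $z$ is the strong limit of convex combinations in which the weight of each fixed $y_i$ tends to $0$. These combinations converge weakly to $p$, so $z=p$. □

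**Lemma 4.3.** *Let $\{u_{m,k}\}$ and $\{z_{m,k}\}$ be bounded double sequences in $E$ with $\inf_{m,k}\|u_{m,k}-p\|>0$. Suppose that, for each $m$, as $k\to\infty$,*

$$u_{m,k}\rightharpoonup p,\qquad\phi(p,u_{m,k})\to\ell_m,\qquad\liminf_k\Gamma(z_{m,k},u_{m,k})>\ell_{m+1}. \tag{4.8}$$

*Let $x_1\in E$ satisfy $\phi(p,x_1)>\ell_1$. Then there are a Lipschitz convex function $f$ whose only minimizer is $p$, numbers $r_n\to\infty$, indices $n_1<n_2<\cdots$ and $k_1,k_2,\dots$, and a bounded sequence $\{x_n\}$ starting at $x_1$ with the following properties. The points $y_n=(J+r_n\partial f)^{-1}Jx_n$ converge weakly to $p$, and*

$$y_{n_m}=u_{m,k_m},\qquad x_{n_m+1}=z_{m,k_m},\qquad x_{n+1}=y_n\quad(n\notin\{n_1,n_2,\dots\}).$$

*Proof.* Choose $\delta>0$ smaller than $\|x_1-p\|$ and $\inf\|u_{m,k}-p\|$. Choose $R$ such that $\|y-p\|\le R$ whenever $\phi(p,y)\le\max\{\phi(p,x_1),\sup\phi(p,z_{m,k})\}$, and put $K=7R/\delta$. Let $\{g_i\}\subset E^*$ separate the points of the closed span of $p$, $x_1$, and the $u_{m,k}$.

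We build $y_j$ and $\xi_j$ in finite stages, and put $\gamma_j=\langle y_j-p,\xi_j\rangle/2$. Stage $m$ starts with points $z_{m-1}$ and $v_m$ such that

$$\|v_m\|>\delta,\qquad\Gamma(z_{m-1},p+v_m)>\ell_m. \tag{4.9}$$

For $m=1$, take $z_0=x_1$ and $v_1=x_1-p$.

Let $O_m$ be the set of $w\in E$ such that $|\langle w,g_i\rangle|<1/m$ for $i\le m$, and $\langle w,\xi_j\rangle<\gamma_j/K$ for all $j$ belonging to earlier stages. This is a weakly open neighborhood of $0$. Choose $k_m$ so large that $u_m=u_{m,k_m}$, $w_m=u_m-p$, and $z_m=z_{m,k_m}$ satisfy

$$w_m\in O_m,\qquad|\langle w_m,Jv_m\rangle|\le\tfrac12\|v_m\|\|w_m\|,\qquad\Gamma(z_m,u_m)>\ell_{m+1},$$

and so that (4.2) holds for $(z,v,w)=(z_{m-1},v_m,w_m)$. The first condition in (4.2) follows from (4.9). The second can be arranged because

$$\langle w_m,Jz_{m-1}-Ju_m\rangle\le\langle w_m,Jz_{m-1}-Jp\rangle-\tfrac12\phi(p,u_m).$$

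Here the first term on the right tends to $0$ as $k_m\to\infty$, while $\ell_m>0$ by Lemma 2.1.

The vectors $v_m$ and $w_m$ are linearly independent. Choose $\eta>0$ so small that $v_{m+1}=w_m+\eta(w_m-v_m)$ belongs to $O_m$ and (4.9) holds with $m+1$ in place of $m$. Stage $m$ consists of the chain from $z_{m-1}$ to $u_m$ given by Lemma 4.1. Let $n_m$ be its last index.

Every point of this stage has the form $p+av_m+bw_m$ with $a,b\ge0$, and lies within $R$ of $p$. Thus

$$a\|v_m\|-\tfrac12b\|w_m\|\le R,\qquad b\|w_m\|-a\|v_m\|\le R.$$

These inequalities give $a+b\le K$. Since $v_m\in O_{m-1}$ and $w_m\in O_m$, we have $\langle y_n-p,g_i\rangle\to0$ for every $i$. By reflexivity, $y_n\rightharpoonup p$.

We now verify (4.7). If $i>j$ are in the same stage, it follows from (4.3). Suppose that $i$ is in stage $m$ and $j$ is in an earlier stage. Then $\langle w_m,\xi_j\rangle<\gamma_j/K$. We also have $\langle v_m,\xi_j\rangle<\gamma_j/K$: this follows from (4.3) if $j$ is in stage $m-1$, and from $v_m\in O_{m-1}$ otherwise. Hence $\langle y_i-p,\xi_j\rangle\le\gamma_j$, which is (4.7).

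Lemma 4.2 completes the proof, with $x_n=J^{-1}(Jy_n+\xi_n)$. □

We are now in a position to prove the main theorem.

**Theorem 4.4.** *Let $E$ be smooth and uniformly convex, and let $B:E\to E^*$ be bounded and demicontinuous. Then the following are equivalent.*

1. *$B$ is strictly monotone and of class $(S_+)$.*
2. *For every maximal monotone $T$ with a zero and every $x^*\in E^*$, all bounded sequences (1.4) with parameters (1.1) converge strongly to a common limit.*
3. *Statement (2) holds whenever $T$ is the subdifferential of a proper lower semicontinuous convex function with a minimizer.*

*In this case, the limit is given by (3.2).*

*Proof.* Theorem 3.2 shows that (1) implies (2), and (3) is a special case of (2). Assume (3).

Suppose that $\langle a-b,Ba-Bb\rangle\le0$ for some $a\ne b$. Take the indicator function of the segment $[a,b]$, and put $x^*=Ba$. The sequence starting at $a$ is constant. By Lemma 2.2, the sequence starting at $b$ satisfies $y_n=b$ for all $n$, so it converges to $b$. This contradicts (3). Hence $B$ is strictly monotone.

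Suppose that $B$ is not of class $(S_+)$. Then there are $p$ and $w_k\rightharpoonup0$ with $\inf\|w_k\|>0$ and $\limsup_k\langle w_k,B(p+w_k)\rangle\le0$. Put

$$t_m=\frac{m+1}{2m},\qquad u_{m,k}=p+t_mw_k,\qquad z_{m,k}=J^{-1}\Big(Ju_{m,k}-\frac1mBu_{m,k}\Big).$$

After a diagonal extraction, $\ell_m=\lim_k\phi(p,u_{m,k})$ exists for each $m$. By (2.2) and Lemma 2.1, $\ell_m>\ell_{m+1}$. By (4.1) and the monotonicity of $B$,

$$\Gamma(z_{m,k},u_{m,k})\ge\phi(p,u_{m,k})-\frac{2t_m}{m}\langle w_k,B(p+w_k)\rangle .$$

So (4.8) holds. The sequence given by Lemma 4.3 is a bounded sequence (1.4), with $x^*=0$, $\alpha_{n_m}=1/m$, and $\alpha_n=0$ otherwise. These parameters satisfy (1.1). Since $\|x_{n+1}-y_n\|\to0$, the sequence converges weakly to $p$ but not strongly. This contradicts (3). □

**Remark 4.5.** The zero values of $\alpha_n$ are not essential here. Since $\{y_n\}$ is bounded, (4.7) survives a sufficiently small change of each $\xi_j$ if $\gamma_j$ is halved. So these values can be replaced by sufficiently small positive numbers.

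## 5. Applications

We first recover the nearest zero, which is the limit in Theorem 1.1. In a Hilbert space, the following iteration coincides with (1.2).

**Theorem 5.1.** *Let $E$ be smooth and uniformly convex, let $T$ be maximal monotone with a zero, let $x,x_1\in E$, and assume (1.1). Then the sequence given by*

$$y_n=J_{r_n}x_n,\qquad x_{n+1}=J^{-1}\big(Jy_n+\alpha_nJ(x-y_n)\big)$$

*converges strongly to the point of $T^{-1}0$ nearest to $x$ in norm.*

*Proof.* Apply Lemma 3.1 and Theorem 3.2 with $By=J(y-x)$ and $x^*=0$. Inequality (3.2) is then the optimality condition for minimizing $\|\cdot-x\|^2$ over $T^{-1}0$. □

We next ask in which coordinates a convex combination may be formed. The proof uses nearest points with respect to $\phi$, in the spirit of the work of Bauschke, Wang, Ye, and Yuan [4] on Chebyshev sets.

**Theorem 5.2.** *Let $E$ be uniformly convex and uniformly smooth with $\dim E\ge2$. Let $G$ be a $C^1$ diffeomorphism of $E^*$ onto a Banach space $Y$, and consider*

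$$x_1\in E,\qquad GJx_{n+1}=\alpha_nGJx+(1-\alpha_n)GJJ_{r_n}x_n. \tag{5.1}$$

*Then the following are equivalent.*

1. *For every $x\in E$ and every maximal monotone $T$ with a zero, all sequences (5.1) with parameters (1.1) converge strongly to a common limit.*
2. *$G$ is affine, so that (5.1) is the iteration (1.3).*

*Proof.* Lemma 3.1 and Theorem 3.2 show that (2) implies (1). Assume (1). Put

$$W_\alpha y=J^{-1}G^{-1}\big(\alpha GJx+(1-\alpha)GJy\big),$$

and let $M_y:Y^*\to E$ be the adjoint of the isomorphism $G'(Jy)$.

*Step 1: segments.* Let $a\ne b$, put $d=b-a$, and let $T$ be the subdifferential of the indicator function of $[a,b]$. Uniformly for $y\in[a,b]$,

$$\langle d,JW_\alpha y-Jy\rangle=\alpha\langle GJx-GJy,M_y^{-1}d\rangle+o(\alpha). \tag{5.2}$$

Suppose that the coefficient of $\alpha$ is negative at $a$ and positive at $b$. If all $\alpha_n$ are small, Lemma 2.2 shows that the sequences starting at $a$ and $b$ converge to $a$ and $b$, respectively. This is impossible. Since $GJx$ is arbitrary in $Y$, the open half-spaces

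$$\{X:\langle X-GJa,M_a^{-1}d\rangle<0\},\qquad\{X:\langle X-GJb,M_b^{-1}d\rangle>0\}$$

are disjoint. Hence $M_b^{-1}d$ is a positive multiple of $M_a^{-1}d$, and $\langle GJb-GJa,M_a^{-1}d\rangle\ge0$.

*Step 2: a family of lines.* Fix $\lambda\in Y^*\setminus\{0\}$, and put

$$h(y)=\langle GJy,\lambda\rangle,\qquad\nu(y)=\frac{M_y\lambda}{\|M_y\lambda\|},\qquad L(y)=y+\mathbb R\nu(y).$$

The mapping $\nu$ is continuous. By Step 1, $\nu$ is constant on each line $L(y)$, and $h$ is nondecreasing along it in the direction $\nu$.

We show that $h$ is strictly increasing there. Otherwise $h$ is constant on a segment $[a,b]$ of the line, with $a\ne b$. Take $T$ as in Step 1 and $x=b$. The coefficient of $\alpha$ in (5.2) then vanishes on $[a,b]$. So the left side is bounded in absolute value by $\alpha\rho(\alpha)$, where $\rho(\alpha)\to0$.

By Lemma 2.2, $\langle d,J\Pi_{[a,b]}z\rangle$ is the point of the interval $[\langle d,Ja\rangle,\langle d,Jb\rangle]$ nearest to $\langle d,Jz\rangle$. Therefore $y_n=J_{r_n}x_n$ satisfies

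$$|\langle d,Jy_{n+1}-Jy_n\rangle|\le\alpha_n\rho(\alpha_n).$$

By repeating very small values sufficiently often, we can satisfy (1.1) with $\sum\alpha_n\rho(\alpha_n)<\langle d,Jb-Ja\rangle$. Then the sequence starting at $a$ does not converge to $b$, while the sequence starting at $b$ is constant. This contradicts (1).

*Step 3: level sets.* Fix $a\in E$ and $c\in L(a)$. Put

$$\Sigma=\{v^*\in E^*:\langle Gv^*,\lambda\rangle=h(a)\},\qquad\psi(v^*)=\|v^*\|^2-2\langle c,v^*\rangle .$$

We claim that $Ja$ minimizes $\psi$ on $\Sigma$. Ekeland's principle [8] gives a bounded minimizing sequence $Ja_k\in\Sigma$ such that

$$\psi(v^*)\ge\psi(Ja_k)-\tfrac1k\|v^*-Ja_k\|\qquad(v^*\in\Sigma).$$

Every $\zeta\in E^*$ with $\langle\nu(a_k),\zeta\rangle=0$ is tangent to the curve $t\mapsto G^{-1}(GJa_k+tG'(Ja_k)\zeta)$, which lies in $\Sigma$. Hence $2|\langle a_k-c,\zeta\rangle|\le\|\zeta\|/k$ for such $\zeta$. By the Hahn–Banach theorem, there are $c_k\in L(a_k)$ with $c_k\to c$.

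Now $a_k=c_k+t_k\nu(c_k)$ with $\{t_k\}$ bounded. So a subsequence of $\{a_k\}$ converges strongly to a point of $L(c)=L(a)$ at which $h=h(a)$. By Step 2, this point is $a$. The claim follows.

Applying the claim with $c=a+t\nu(a)$ and letting $t\to\pm\infty$, we obtain $\langle\nu(a),v^*-Ja\rangle=0$ for all $v^*\in\Sigma$. Thus $\Sigma$ lies in a closed hyperplane. Its complement is disconnected, so $\Sigma$ is the whole hyperplane.

*Step 4: conclusion.* Distinct level sets are disjoint hyperplanes, hence parallel. So $M_y\lambda$ is a multiple of $M_0\lambda$ for all $y$ and $\lambda$. It follows that $G'(v^*)=\kappa(v^*)G'(0)$ for a continuous real function $\kappa$.

Let $e_1,e_2\in E^*$ be linearly independent. Integrating $G'$ around a parallelogram with these sides gives

$$\int_0^1\kappa(v^*+se_1)\,ds=\int_0^1\kappa(v^*+e_2+se_1)\,ds.$$

Letting $e_1\to0$ along its line, we get $\kappa(v^*)=\kappa(v^*+e_2)$. So $\kappa$ is constant and $G$ is affine. □

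The ordinary convex combination corresponds to $G=J^{-1}$, which is not covered by this theorem unless it is a $C^1$ diffeomorphism. We treat it separately, with the initial point $x_1=x$ of Theorem 1.1.

**Theorem 5.3.** *Let $E$ be smooth and uniformly convex. Then the following are equivalent.*

1. *$E$ is a Hilbert space.*
2. *For every nonempty closed convex $C\subset E$ and every $x\in E$, there is a point $Q(C,x)$ to which (1.2), with $x_1=x$, converges weakly whenever $T$ is maximal monotone with $T^{-1}0=C$ and (1.1) holds.*

*Proof.* Theorem 1.1 shows that (1) implies (2). Suppose that (1) fails. By the Jordan–von Neumann theorem, $E$ contains a non-Euclidean plane $X$.

Let $j:X\to X^*$ be the gradient of $\|\cdot\|^2/2$ on $X$. By Alexandrov's theorem [18, Theorem 13.51], $j$ has a symmetric positive semidefinite derivative $H_a$ at almost every $a\ne0$. Homogeneity gives $H_aa=ja$ and $H_{sa}=H_a$ for $s\ne0$.

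We claim that there are linearly independent points of differentiability $a,b$ and a vector $d$ such that $H_ad$ and $H_bd$ are linearly independent. If every $H_a$ has rank one, this is clear, since the ranges are spanned by the independent vectors $ja$ and $jb$. Suppose that some $H_a$ is invertible and the claim fails. Then $H_b$ is a multiple of $H_a$ for almost every $b$. By continuity, $jb$ is a multiple of $H_ab$ for every $b$. So the norm is constant on the ellipse $\langle b,H_ab\rangle=1$, a contradiction.

After perturbing $d$ and rescaling $a$ and $b$ by nonzero numbers, we may assume $d=b-a$. Choose $x\in X$ with

$$\langle d,H_ax\rangle<0<\langle d,H_bx\rangle .$$

By semidefiniteness, $x$ is not a multiple of $d$.

Choose $s>0$ such that both vectors $w=\pm sd$ satisfy $\|w\|<\|x\|$ and $\langle w,Jx-Jw\rangle\ne0$. For each sign, there is a chain $y_0=x,y_1,\dots,y_N=w$ satisfying the first two conditions in (4.3) with $p=0$. If $\langle w,Jx-Jw\rangle>0$, take $N=1$; otherwise apply Lemma 4.1 with $z=v=x$. Take $r_i$ and $h_i$ from Lemma 4.2 with $\gamma_i=\langle y_i,\xi_i\rangle/2$. Then $h_i(0)<0$.

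Put $C=[\varepsilon a,\varepsilon b]$. For small $\varepsilon>0$, all the functions $h_i$ of both chains are negative on $C$, and

$$\Pi_C(-sd)=\varepsilon a,\qquad\Pi_C(sd)=\varepsilon b,\qquad\langle d,H_a(x-\varepsilon a)\rangle<0<\langle d,H_b(x-\varepsilon b)\rangle .$$

By Lemma 2.2, the last inequalities show that

$$\Pi_C\big(\alpha x+(1-\alpha)c\big)=c\qquad(c=\varepsilon a,\ \varepsilon b) \tag{5.3}$$

for all sufficiently small $\alpha\geq0$.

For each sign, define

$$f=\max\{h_1,\dots,h_N,\ \kappa\operatorname{dist}(\cdot,C)\},$$

where $\kappa>0$ is so small that $f(y_i)=h_i(y_i)$ for all $i$. The set of minimizers of $f$ is $C$. Moreover, $J_rz=\Pi_Cz$ whenever $r\kappa\ge\|Jz-J\Pi_Cz\|$.

Take $\alpha_1=\dots=\alpha_N=0$. By Lemma 4.2, the sequence (1.2) satisfies $x_{N+1}=w$. Continue with small $\alpha_n$ and large $r_n$ satisfying (1.1). By (5.3), the sequence converges to $\varepsilon a$ for one sign and to $\varepsilon b$ for the other. The anchor and the zero set are the same in both cases, so (2) fails. □

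Theorem 5.3 does not assert divergence in every non-Hilbert space. The next theorem gives failure of strong convergence exactly in the situation that Theorem 1.2 was designed to cover, provided the space is also uniformly smooth. It applies to every infinite-dimensional $L^q(\mu)$ with $1<q<\infty$ and $q\ne2$. Indeed, for disjointly supported unit vectors $e_k$, we have $J(e_0+e_k)\rightharpoonup2^{(2-q)/q}Je_0$.

**Theorem 5.4.** *Let $E$ be uniformly convex and uniformly smooth, and suppose that $J$ is not weakly sequentially continuous. Then there are $x\in E$, parameters (1.1), and a Lipschitz convex function $f$ with exactly one minimizer such that (1.2), with $T=\partial f$ and $x_1=x$, does not converge strongly.*

*Proof.* There are $p,e\in E$ and $w_k\rightharpoonup0$ such that $\inf\|w_k\|>0$ and $\inf_k\langle e,J(p+w_k)-Jp\rangle>0$. Let $x$ be a large positive multiple of $e$, so that

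$$\sup_k\phi(x,p+w_k)<\phi(x,p),\qquad\sup_k\phi(p,p+w_k)<\phi(p,x).$$

By the Arzelà–Ascoli theorem, we may assume that

$$\phi(x,p+tw_k)\to g(t),\qquad\phi(p,p+tw_k)\to\ell(t)$$

uniformly on $[0,1]$. The function $g$ is continuous with $g(0)>g(1)$, and $\ell$ is continuous and nondecreasing.

Choose $t_0\in(0,1)$ with $g(t_0)>g(1)$, and let $\tau<1$ be the largest maximizer of $g$ on $[t_0,1]$. There are $1=s_1>s_2>\dots>\tau$ with $g(s_j)<g(s_{j+1})$ for every $j$.

Put $W_\alpha y=\alpha x+(1-\alpha)y$ and

$$\Psi_\alpha(y)=\frac{\|W_\alpha y\|^2}{1-\alpha}-\|y\|^2 .$$

The derivative of $\Psi_\alpha$ at $y$ is $2(JW_\alpha y-Jy)$. By uniform smoothness,

$$\frac{\Psi_\alpha(y)}{\alpha}\to\|x\|^2-\phi(x,y)\qquad(\alpha\downarrow0)$$

uniformly on bounded sets. So for each $j$ there are $\beta_j\in(0,1/j)$ and $c_j>0$ such that, for all large $k$,

$$\Psi_{\beta_j}(p+s_jw_k)-\Psi_{\beta_j}(p+s_{j+1}w_k)\ge c_j .$$

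The mean value theorem gives $t_{j,k}\in[s_{j+1},s_j]$ such that $u=p+t_{j,k}w_k$ satisfies $2\langle w_k,JW_{\beta_j}u-Ju\rangle\ge c_j$. By (4.1),

$$\Gamma(W_{\beta_j}u,u)\ge\phi(p,u)+\tau c_j .$$

For each $j$, pass to a subsequence along which $t_{j,k}\to t_j$. Then $\phi(p,u)\to\ell(t_j)$, and $\ell(t_j)\ge\ell(t_{j+1})$.

For $j=1,2,\dots$ in turn, use this sequence of pairs $(u,W_{\beta_j}u)$ as $(u_{m,k},z_{m,k})$ for $\lceil1/\beta_j\rceil$ consecutive values of $m$. Then (4.8) holds, and $\phi(p,x)>\ell_1$. Lemma 4.3 with $x_1=x$ gives a sequence (1.2), where $\alpha_{n_m}$ is the corresponding $\beta_j$ and $\alpha_n=0$ otherwise. These parameters satisfy (1.1). Since $\|x_{n+1}-y_n\|\to0$, the sequence converges weakly to $p$ but not strongly. □

We close with an example in which the parameters are prescribed.

**Example 5.5.** Let $E=\ell^q$, with coordinates $i=0,1,2,\dots$, where $1<q<\infty$ and $q\ne2$. Fix any parameters satisfying (1.1). Choose $c\in\mathbb R$ such that

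$$2\kappa:=(2-q)(c-1)-(q-1)>0,$$

and put $x=(c,2^{-1},2^{-2},\dots)$. Choose $m_1<m_2<\cdots$ with

$$2^{-i(q-1)}\exp\Big(\kappa\sum_{n\le m_i}\alpha_n\Big)\ge i,$$

and put $\lambda_i=1/\sum_{n\le m_i}r_n$. Define $f(y)=\frac1q\sum_{i\ge1}\lambda_i|y(i)|^q$ if $y(0)=1$, and $f(y)=\infty$ otherwise. The only minimizer of $f$ is $e_0=(1,0,0,\dots)$. We show that (1.2), with $T=\partial f$ and $x_1=x$, does not converge strongly to it.

Put $y_n=J_{r_n}x_n$. For $i\ge1$, the coordinates $x_n(i)$ and $y_n(i)$ are positive, and

$$(Jx_n)(i)=\big(\|y_n\|^{2-q}+r_n\lambda_i\big)\,y_n(i)^{q-1},\qquad x_{n+1}(i)\ge(1-\alpha_n)y_n(i).$$

Suppose that $x_n\to e_0$. Then $y_n\to e_0$ by Lemmas 2.1 and 2.3. Hence $\|x_{n+1}\|/\|y_n\|=1+\alpha_n(c-1+o(1))$. So there is $N$ such that

$$(Jx_{n+1})(i)\ge(Jx_n)(i)\,\exp(\kappa\alpha_n-2r_n\lambda_i)\qquad(n\ge N,\ i\ge1).$$

We may take $N$ with $\alpha_{N-1}>0$, so that $x_N(i)\ge\alpha_{N-1}2^{-i}$. Multiplying the inequalities for $N\le n\le m_i$ gives $(Jx_{m_i+1})(i)\ge c'i$ for all large $i$, with $c'>0$ independent of $i$. This contradicts the boundedness of $\{Jx_n\}$.

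## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.

[2] K. Aoyama, Y. Kimura, and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628 (2012).

[3] H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal, and J. D. Vanderwerff, *A new proximal point iteration that converges weakly but not in norm*, Proc. Amer. Math. Soc. **133** (2005), 1829–1835.

[4] H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, *Bregman distances and Chebyshev sets*, J. Approx. Theory **159** (2009), 3–25.

[5] F. E. Browder, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc. **71** (1965), 780–785.

[6] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. (N.S.) **9** (1983), 1–39.

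[7] Y. Censor and S. Reich, *Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization*, Optimization **37** (1996), 323–339.

[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[11] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[13] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory **106** (2000), 226–240.

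[14] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[15] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal. **2004** (2004), no. 3, 239–249.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[17] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[20] W. Takahashi, *Nonlinear Functional Analysis. Fixed Point Theory and Its Applications*, Yokohama Publishers, Yokohama, 2000.

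[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473–504.

[22] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim. **25** (2004), 619–655.
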